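# Inversion of Matrix φ-Functions: the Optimal Trade-off between Factorizations and Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many shifted linear solves and matrix-vector products are needed to solve $\phi_\ell(A)\mathbf x=\mathbf b$ to relative accuracy $\epsilon$ when only $k$ distinct shifts, and hence $k$ factorizations, are allowed. The order $\ell\ge1$ is fixed, and the numerical range of $A$ lies in a fixed sector of half-angle $\theta<\pi/2$ about the negative axis. We work in exact arithmetic and take the worst case over all sizes and norms of $A$.

Put $L=\log(1/\epsilon)$ and $\gamma=\pi/(2\pi-2\theta)$. As $\epsilon\to0$, the count has order $kL^{1+\gamma/(2k)}$ for $k\le\log L$ and order $L\log(2+L/k)$ for $k\ge\log L$. We find its leading constant for fixed $k$, for $\log L\ll k\ll L$, and for arbitrarily many real shifts. A rational Arnoldi method with explicit shifts attains these counts. No adaptive or randomized algorithm that accesses $A$ only through products and shifted solves does better. In this model inversion is harder than evaluation: to finish in $O(L)$ steps, $\phi_\ell(A)\mathbf b$ needs one factorization, while $\phi_\ell(A)^{-1}\mathbf b$ needs a number proportional to $L$.

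## 1. Introduction

The functions $\phi_\ell(z)=\sum_{j\ge0}z^j/(j+\ell)!$ carry the data of a linear evolution equation to its solution, and they are the building blocks of exponential integrators. Their reciprocals $\psi_\ell=1/\phi_\ell$ appear when the data must be recovered from the solution. Here are two examples.

1. **Source identification.** If $\mathbf u'=A\mathbf u+\frac{t^{\ell-1}}{(\ell-1)!}\mathbf p$, then $\mathbf p=\psi_\ell(A)(\mathbf u(1)-e^A\mathbf u(0))$.
2. **Time-averaged data.** If $\mathbf u'=A\mathbf u$, then $\mathbf u(0)=\psi_1(A)\int_0^1\mathbf u(t)\,dt$.

Boito, Eidelman and Gemignani [5] approximate $\psi_1$ by a polynomial plus partial fractions at the poles $\pm2\pi\mathrm ij$. The number of distinct shifted matrices in their formula grows with $\|A\|$. Gemignani [9] reaches higher orders by using $\psi_\ell(A)$ to start Newton's iteration, or to precondition GMRES, for $\phi_{\ell+1}(A)$. He proves convergence for spectra in the strip $|\Im z|\le\pi/2$, and raises the questions of the cost of the shifted systems and of the best polynomial/rational formula. A scaling-and-squaring approach is developed in [1].

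Much more is known about the forward problem. One repeated real pole gives geometric convergence for the exponential [2, 14], so a single factorization can be reused throughout [12]. Sharp rates are available on the half-line and on sectors [17, 18]. See also [11] for distinct real poles and [15] for $\phi_\ell$ with free poles. Since a factorization usually costs far more than a solve, it is natural to ask whether $\psi_\ell$ permits the same economy.

We show that it does not, and we determine the price. Fix $\ell\ge1$ and $0\le\theta<\pi/2$, and consider all complex square matrices whose numerical range $W(A)$ lies in
$$E=\{0\}\cup\{z:|\arg(-z)|\le\theta\}.$$
For $\theta=0$ these are the Hermitian negative semidefinite matrices.

An algorithm receives $\mathbf b$ and accesses $A$ only through *calls* $\mathbf u\mapsto A\mathbf u$ and $\mathbf u\mapsto(A-\sigma I)^{-1}\mathbf u$. If $\sigma$ is an eigenvalue, only that fact is reported. Vectors and complex shifts may be chosen adaptively and at random. All other work is free and exact.

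Let $S_k(\epsilon)$ be the least $n$ for which some algorithm, using at most $n$ calls and at most $k$ distinct shifts, returns $\tilde{\mathbf x}$ with
$$\|\tilde{\mathbf x}-\mathbf x\|_2\le\epsilon\|\mathbf x\|_2,\qquad\mathbf x=\psi_\ell(A)\mathbf b,$$
with probability at least $1/2$ for every such $A$ and every $\mathbf b$. We count $\sigma$ and $\bar\sigma$ as one shift, although our upper bounds do not need this convention. Define $S_{\mathbb R}(\epsilon)$ in the same way, allowing any number of shifts provided they are real.

Put $L=\log(1/\epsilon)$ and $\gamma=\pi/(2\pi-2\theta)\in[1/2,1)$. For large $L$ and all $k\ge1$ we prove that
$$S_k(\epsilon)\asymp\begin{cases}k\,L^{1+\gamma/(2k)},&k\le\log L,\\[2pt] L\log(2+L/k),&k\ge\log L,\end{cases}\tag{1}$$
with constants depending only on $\ell$ and $\theta$. For fixed $k$ and $\epsilon\to0$,
$$S_k(\epsilon)\sim\frac{k}{4\kappa}\Big(\frac{4\kappa^2\tau}{d}\Big)^{1/(2k)}L^{1+\gamma/(2k)},\tag{2}$$
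where $\kappa,\tau,d$ are given in (4). Finally, if $k/\log L\to\infty$ and $k/L\to0$, then
$$S_k(\epsilon)\sim\frac{L\log(L/k)}{\pi(\pi/2-\theta)};\qquad\text{moreover}\qquad S_{\mathbb R}(\epsilon)\sim\frac{L\log L}{\pi(\pi/2-\theta)}.\tag{3}$$

For example, for Hermitian $A$ and $\ell=1$, one factorization requires asymptotically $0.39\ldots\times L^{5/4}$ calls. Real shifts, however many, require $(2/\pi^2)L\log L$ calls. A count $O(L)$ is possible exactly when $k/L$ stays bounded away from zero. The lower bounds cover every polynomial/rational formula and every inner-outer iteration built from calls.

The reason is that the Green potential of the shifts must be about $L$ or more at every pole of $\psi_\ell$ of modulus $o(L)$. These poles range over scales from $1$ to $L$, so $L$ acts as a condition number.

Several of our tools have precedents. Blaschke products enter rational Krylov estimates in [3], and geometric cycles of shifts are classical for ADI [16]. Saddle points are used for one repeated pole in [2, 17, 18]; our way of excluding cancellation between two saddles parallels [18]. The passage from algorithms to rational functions adapts the rotation arguments of [6, 8, 13].

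Section 2 collects facts on the poles and on the Green function. Section 3 gives the method and the upper bounds, Section 4 the lower bounds, and Section 5 some open questions. Each proposition is stated after the argument that proves it.

## 2. Preliminaries

We write $\psi=\psi_\ell$, and $L$ is always large. The letters $C,c$ denote positive constants depending on $\ell$, $\theta$ and any parameter declared fixed. The poles of $\psi$ are denoted by $z_j$. Set
$$\begin{gathered}\alpha=\frac{\pi}{1+\gamma},\qquad\lambda=\cos\gamma\alpha=-\cos\alpha,\qquad\kappa=\cos\frac{\gamma\pi}2,\qquad\Delta=\pi\Big(\frac\pi2-\theta\Big),\\ \tau=\frac1\gamma\Big(\frac{\gamma}{(1+\gamma)\lambda}\Big)^{1+\gamma},\qquad d=\min_j\Re\,(z_j^\gamma).\end{gathered}\tag{4}$$
Then $\pi/2<\alpha<\pi-\theta$ and $\min_{t>0}\lambda(t+\tau t^{-\gamma})=1$.

### 2.1. The Poles

With $T(z)=\sum_{j<\ell}z^j/j!$ we have
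$$\phi_\ell(z)=\frac{e^z-T(z)}{z^\ell}=\int_0^1e^{(1-t)z}\frac{t^{\ell-1}}{(\ell-1)!}\,dt,\qquad\phi_{\ell-1}(z)=z\phi_\ell(z)+\frac1{(\ell-1)!}.$$
Thus $\phi_\ell>0$ on $\mathbb R$. For $\Re z<0$ we have $|\phi_{\ell-1}(z)|<1/(\ell-1)!$, so $\phi_\ell(z)\ne0$. Hence the poles of $\psi$ are nonreal and lie in $\Re z\ge0$. Since $(e^z-T)'=e^z-T+z^{\ell-1}/(\ell-1)!$, they are simple, with residues $(\ell-1)!\,z_j$. The integral also gives $\|\phi_\ell(A)\|_2\le1$, so that $\|\mathbf b\|_2\le\|\mathbf x\|_2$.

The location of the poles is classical [4, Ch. 12]. The large ones are the solutions of $\xi(z)\in2\pi\mathrm i\mathbb Z$, where
$$\xi(z)=z-\log T(z)=z-(\ell-1)\log z+\log(\ell-1)!+O(1/z),\qquad\xi'(z)=1+O(1/z).$$
Number the poles in the upper half-plane by increasing modulus, and put $z_{-j}=\bar z_j$. Rouché's theorem gives
$$z_j=2\pi\mathrm ij+(\ell-1)\log j+\text{const}+o(1),\qquad j\to+\infty.\tag{5}$$
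So $d>0$, the poles are uniformly separated, and a disc of radius $s\ge c$ contains at most $Cs$ of them. Integrating this count against $ds/s$, we obtain for all $\sigma$ and $X>0$
$$\sum_{j:\,|z_j-\sigma|\ge c}\log^+\frac{X}{|z_j-\sigma|}\le CX.\tag{6}$$

Call $R$ *admissible* if it exceeds a sufficiently large constant and differs from every $|z_j|$ by at least $1$. By (5), $[X,X+2\pi]$ contains an admissible value for every large $X$. Let $\Gamma_R$ be the positively oriented boundary of
$$D_R=\{|z|<R\}\cup\{|\arg z|>\alpha\}.$$
It consists of an arc and two rays, and it encloses exactly the poles with $|z_j|<R$.

Split $\psi=\rho+\chi$, where
$$\rho=-\frac{z^\ell}{T},\qquad\chi=\frac{z^\ell e^z}{T\,(e^z-T)}=\frac{z^\ell}{T\,(1-e^{-\xi})}.$$
The rational function $\rho$ has no finite pole outside $D_R$. On an admissible circle, $\xi$ stays at distance at least $1/2$ from $2\pi\mathrm i\mathbb Z$, again by Rouché's theorem. Therefore
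$$|\chi(z)|\le C|z|\quad(|z|=R),\qquad|\chi(z)|\le C|z|e^{\Re z}\quad(|z|\ge R,\ |\arg z|\ge\alpha).\tag{7}$$
Expanding $\rho$ at infinity shows that
$$f(z)=\psi(z)+(\ell-1)!\,(z-\ell+1)$$
satisfies $f-\chi=O(1/z)$. In particular, $f=O(1/z)$ for $|\arg z|\ge\alpha$.

### 2.2. The Green Function

The map $z\mapsto z^\gamma$ sends $\Omega=\mathbb C\setminus E$ onto the right half-plane. For $z,\sigma\in\Omega$ write $w=z^\gamma$ and $v=\sigma^\gamma$, and define
$$B_\sigma(z)=\frac{w-v}{w+\bar v},\qquad g(z,\sigma)=-\log|B_\sigma(z)|=\frac12\log\Big(1+\frac{4\,\Re w\,\Re v}{|w-v|^2}\Big).$$
We shall use the estimates
$$g(z,\sigma)\le\frac{2\,\Re w\,\Re v}{|w-v|^2},\tag{8}$$
$$g(z,\sigma)\le C\min\{|z/\sigma|,|\sigma/z|\}^\gamma+\log^+\frac{|z|}{|z-\sigma|},\tag{9}$$
$$g(z,\sigma)=\operatorname{artanh}\frac{2v\,\Re w}{|w|^2+v^2}\ge\frac{2\,\Re w}{|w|}\Big(\frac{|w|}v+\frac v{|w|}\Big)^{-1}\qquad(\sigma>0).\tag{10}$$
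Estimate (9) follows from (8) when $|\log|z/\sigma||\ge1$. Otherwise it follows from $|w-v|/|w|\ge c|z-\sigma|/|z|$, which holds because $w\mapsto w^{1/\gamma}$ is Lipschitz on bounded parts of the half-plane.

In the variable $\log z$, the function $g$ is the Green function of a strip. Hence $\beta\mapsto\int_0^\infty g(ye^{\mathrm i\beta},\sigma)\,dy/y$ is piecewise linear, vanishes at $\pm(\pi-\theta)$, and its slope drops by $2\pi$ at $\beta=\arg\sigma$. It follows that
$$\int_0^\infty\frac{g(\mathrm iy,\sigma)+g(-\mathrm iy,\sigma)}2\,\frac{dy}y=\pi\Big(\pi-\theta-\max\Big\{\frac\pi2,|\arg\sigma|\Big\}\Big)\le\Delta,\tag{11}$$
with equality for $\sigma>0$.

For a list of shifts in $\Omega$, with repetitions, we put $B=\prod B_\sigma$ and $G=-\log|B|=\sum g(\cdot,\sigma)$.

## 3. A Rational Krylov Method for the Action of ψ-Functions

We remove the linear part of $\psi$ and apply the rational Arnoldi approximation to the remainder $f$.

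> **Algorithm 1.** The input is $A$, $\mathbf b$ and nonzero shifts $\sigma_1,\dots,\sigma_n$ with $\Re\sigma_i\ge0$.
> 1. **Factor** $A-\sigma I$ once for each distinct shift $\sigma$.
> 2. **Compute** an orthonormal basis $V$ of the span of $\mathbf b$ and the vectors $(A-\sigma I)^{-j}\mathbf b$, where $j$ runs from $1$ to the multiplicity of $\sigma$.
> 3. **Form** $A\mathbf b$ and $\hat A=V^*AV$.
> 4. **Return** $\tilde{\mathbf x}=Vf(\hat A)V^*\mathbf b-(\ell-1)!\,(A-(\ell-1)I)\mathbf b$.

The algorithm makes $n+1$ calls, since $A(A-\sigma I)^{-1}=I+\sigma(A-\sigma I)^{-1}$ supplies the other products needed for $\hat A$. Step 4 is well defined because $W(\hat A)\subset E$.

Let $q=\prod(z-\sigma_i)$ and $\mathcal V=\{p/q:\deg p<n\}$. We use two known facts. First, $r(A)\mathbf b=Vr(\hat A)V^*\mathbf b$ for $r\in\mathcal V$ [3, 10]. Second, $\|F(X)\|_2\le(1+\sqrt2)\max_{W(X)}|F|$ for every matrix $X$ and every $F$ analytic near $W(X)$ [7]. Together they give
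$$\|\tilde{\mathbf x}-\mathbf x\|_2\le5\,\mathcal E\,\|\mathbf b\|_2,\qquad\mathcal E=\min_{r\in\mathcal V}\sup_E|f-r|.\tag{12}$$

We estimate $\mathcal E$ by duality. The Hahn–Banach theorem in $C_0(E)$ provides a complex measure $\nu$ on $E$, of total variation at most $1$, which annihilates $\mathcal V$ and satisfies $\int f\,d\nu=\mathcal E$. Its Cauchy transform $K(\zeta)=\int(\zeta-z)^{-1}d\nu(z)$ vanishes at the shifts, with their multiplicities.

On the sector $|\arg\zeta|\le\pi-\theta-(\pi-\theta-\alpha)/n$ we have $\operatorname{dist}(\zeta,E)\ge c|\zeta|/n$, so $|\zeta K(\zeta)|\le Cn$. On its boundary rays, $\Re w\le C|w|/n$ and $|w-v|^2\ge c|w||v|$, so (8) gives $G\le C$. The function $\zeta K/B$ is analytic in the sector. It is also bounded there, because $|B|\to1$ at $0$ and $\infty$. The Phragmén–Lindelöf principle yields
$$|\zeta K(\zeta)|\le Cn\,e^{-G(\zeta)},\qquad|\arg\zeta|\le\alpha.\tag{13}$$

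Apply the residue theorem to $f(\zeta)/(\zeta-z)$ in $D_R$, and integrate against $\nu$:
$$\mathcal E=\frac1{2\pi\mathrm i}\int_{\Gamma_R}fK\,d\zeta-(\ell-1)!\sum_{|z_j|<R}z_jK(z_j).$$
We may replace $f$ by $\chi$, since $(f-\chi)K$ is analytic and $O(\zeta^{-2})$ outside $D_R$. Put $M=L+5\log L$ and suppose that
$$\begin{aligned}G&\ge M&&\text{at the poles with }|z_j|<R\text{ and on the arc of }\Gamma_R,\\ G(\zeta)-\Re\zeta&\ge M&&\text{on the rays of }\Gamma_R.\end{aligned}\tag{14}$$
On the rays, $e^{\Re\zeta-G}\le\min\{e^{-M},e^{-\lambda|\zeta|}\}$. So (7) and (13) give $\mathcal E\le Cn(R+M)e^{-M}$. With (12), this proves the following criterion.

**Proposition 1.** *Let $L$ be large, $R$ admissible, and $n,R\le L^2$. If (14) holds, then Algorithm 1 gives $\|\tilde{\mathbf x}-\mathbf x\|_2\le\epsilon\|\mathbf b\|_2\le\epsilon\|\mathbf x\|_2$ whenever $W(A)\subset E$.*

The same argument applies to the forward problem, with $f=\phi_\ell$ and $\chi=e^z/z^\ell$. There are then no poles, and $|\chi|\le e^R$ on the arc. Take $R=2L/\lambda$ and the single shift $L$, repeated $\lceil CL\rceil$ times, so that $G\ge R+M$ on the arc by (10). Thus one factorization and $O(L)$ calls give $\phi_\ell(A)\mathbf b$ within $\epsilon\|\mathbf b\|_2$.

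### 3.1. Selection of the Shifts

In the first three constructions $R$ is an admissible value in $[2L/\lambda,2L/\lambda+2\pi]$, so the condition on the rays is automatic. Note that $\Re w\ge\lambda|w|$ for $|\arg z|\le\alpha$.

*The range $k\le\log L$.* Put $Q=L^{\gamma/(2k)}$. Use $\sigma_i=L^{(2i-1)/(2k)}$, $1\le i\le k$, each $m=\lceil C_1LQ\rceil$ times. If $|z_1|\le|z|\le R$, some $i$ satisfies $|w|/v_i+v_i/|w|\le CQ$. By (10), $G\ge cm/Q$ at the poles and on the arc. So (14) holds for large $C_1$, with $n\le CkL^{1+\gamma/(2k)}$.

*The range $k\ge\log L$.* We may assume $k\le L$, since $S_k$ is nonincreasing in $k$. Use each pole $z_j$ with $|j|\le k/4$ once, which makes $G$ infinite there. Add the shifts $Le^{-3i}$, $0\le i\le\frac13\log(L/k)$, each $\lceil C_1L\rceil$ times. There are at most $k$ distinct shifts. The arc and the remaining poles in (14) satisfy $ck\le|z|\le CL$, so each of these moduli is within a bounded ratio of a real shift. Hence (14) holds for large $C_1$, with $n\le CL\log(2+L/k)$.

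*The constants in (3).* Fix a small $\eta>0$. For $\sigma>0$ we have $g(\mathrm iy,\sigma)=F(\log(y/\sigma))$, where $F$ is positive and continuous and has integral $\Delta$ by (11). Choose a small step $s$ and a large $X$ such that, for all real $t$,
$$s\sum_{i\in\mathbb Z:\ |t-is|\le X}F(t-is)\ge(1-\eta)\Delta.$$
Let $J=\lfloor k/4\rfloor$, or $J=0$ if only real shifts are allowed. Use $z_{\pm1},\dots,z_{\pm J}$ once. Use each point of $e^{s\mathbb Z}\cap[e^{-X}|z_{J+1}|,e^XR]$ exactly $\lceil sL/((1-2\eta)\Delta)\rceil$ times.

Since $\arg z_{\pm j}\to\pm\pi/2$, there is $J_0$, independent of $L$, such that $G(z_j)\ge M$ whenever $|j|>J_0$ and $|z_j|<R$. The poles with $|j|\le J_0$ and the arc are handled by adding the shifts $1$ and $L$, each $O(L)$ times. There are $2J+O(\log L)$ distinct shifts, which is at most $k$ when $k/\log L\to\infty$. The total count is
$$n\le\frac{L}{(1-2\eta)\Delta}\log\frac L{J+1}+O(L).$$

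*The constant in (2).* Fix $k$ and $\eta>0$, and put
$$L'=(1+\eta)L,\qquad Q=\Big(\frac{4\kappa^2\tau L'^\gamma}d\Big)^{1/(2k)},\qquad m=\Big\lceil\frac{L'Q}{4\kappa}\Big\rceil,\qquad v_i=\frac d{2\kappa}Q^{2i-1}.$$
Use $\sigma_i=v_i^{1/\gamma}$, $1\le i\le k$, each $m$ times. Then
$$2md/v_1\ge L',\qquad4\kappa m/Q\ge L',\qquad2mv_k\ge\tau L'^{1+\gamma}.$$
This time take an admissible $R\in[\delta L,\delta L+2\pi]$, where $\delta$ is a small constant. Note that $v_k=o(R^\gamma)$. We check (14) using (10).

- At a pole with $|w|\le\sqrt{v_1}$, we have $G\ge(1-o(1))2md/v_1$.
- At a pole with $\sqrt{v_1}\le|w|\le v_1$, we have $G\ge cm/\sqrt{v_1}\ge2L$.
- At a pole with $v_i\le|w|\le v_{i+1}$, put $x=|w|/v_i$ and $y=v_{i+1}/|w|$, so that $xy=Q^2$. Then $(x+1/x)^{-1}+(y+1/y)^{-1}\ge(2-o(1))/Q$. If $x,y\ge\sqrt Q$, this is the arithmetic-geometric mean inequality; otherwise one term is at least $1/(2\sqrt Q)$. Since $\Re w/|w|\to\kappa$, we get $G\ge(1-o(1))4\kappa m/Q$.
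- At the other poles inside $D_R$ and on the arc, $G\ge\lambda mv_k/R^\gamma\ge2L$ if $\delta$ is small.
- On the rays, with $|\zeta|=L't$, we have $G-\Re\zeta\ge(1-o(1))L'\lambda(t+\tau t^{-\gamma})\ge(1-o(1))L'$.

Each bound exceeds $M$ for large $L$. Letting $\eta\to0$ in the last two constructions, we obtain the following result.

**Proposition 2.** *The upper bounds in (1), (2) and (3) hold in their stated ranges of $k$. Algorithm 1 attains them with shifts that do not depend on $A$ or $\mathbf b$.*

## 4. Lower Bounds for the Inversion of Matrix φ-Functions

### 4.1. From Algorithms to Rational Functions

Let $\mathcal R(n,k)$ consist of the quotients $p/q$ with $\deg p,\deg q\le n$, where $q$ has at most $k$ distinct zeros up to conjugation. Suppose that an algorithm witnesses $S_k(\epsilon)\le n$. We extract from it a good approximant in $\mathcal R(n,k)$.

Let $\mu'=\sum_a\mu_a\delta_{\zeta_a}$ be a finitely supported positive measure on $\partial E$. For a large $N$ put
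$$\Lambda=\bigoplus_a\zeta_aI_N,\qquad\mathbf b=\mathbf y_0=\bigoplus_a\sqrt{\mu_a}\,\mathbf e_1,\qquad A=U^*\Lambda U,$$
where $U$ is uniformly distributed among the unitary matrices fixing $\mathbf y_0$. Then $W(A)\subset E$, $U\mathbf x=\psi(\Lambda)\mathbf y_0$ and $\|\mathbf x\|_2=\|\psi\|_{L^2(\mu')}$.

We generate $U$ while the algorithm runs, using independent standard complex Gaussian vectors $\mathbf y_1,\dots,\mathbf y_{n+1}$. At each moment $U$ is known on a subspace $\mathcal U$, initially the span of $\mathbf b$, and is conditionally uniform among its unitary extensions.

Let $\mathbf u$ be the $t$-th submitted vector, with the output counted as the last one. If $\mathbf u\notin\mathcal U$, its normalized component orthogonal to $\mathcal U$ has an image uniformly distributed on the unit sphere of $(U\mathcal U)^\perp$. We realize this image as the normalized projection of $\mathbf y_t$. Thus $U\mathbf u\in U\mathcal U+\mathbb C\mathbf y_t$, and we add $\mathbf u$ to $\mathcal U$.

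The vector $\mathbf y=\Lambda U\mathbf u$, or $\mathbf y=(\Lambda-\sigma I)^{-1}U\mathbf u$, is now known. We generate the answer $U^*\mathbf y$ in the same way from separate randomness, and add it to $\mathcal U$. Each step reveals only the value of $U$ or $U^*$ at a vector already determined, so the conditional law of $U$ remains uniform.

Let $q_t$ be the product of the factors $z-\sigma$ over the successful solves among the first $t$ calls. By induction, after $t$ calls every vector of $U\mathcal U$ has the form $\sum_{i\le t}(p_i/q_t)(\Lambda)\mathbf y_i$ with $\deg p_i\le t$. Hence
$$U\tilde{\mathbf x}=\sum_{i=0}^{n+1}r_i(\Lambda)\mathbf y_i,\qquad r_i\in\mathcal R(n,k).$$
Writing $\mathbf y_{i,a}$ for the blocks of $\mathbf y_i$, we find
$$\|\mathbf x-\tilde{\mathbf x}\|_2^2\ge\sum_a\mu_a|(\psi-r_0)(\zeta_a)|^2\operatorname{dist}\big(\mathbf e_1,\operatorname{span}_{i\ge1}\mathbf y_{i,a}\big)^2.$$
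For large $N$, all these distances exceed $1/2$ with probability greater than $1/2$. This event meets the event of success. So some $r_0\in\mathcal R(n,k)$ satisfies $\|\psi-r_0\|_{L^2(\mu')}\le2\epsilon\|\psi\|_{L^2(\mu')}$.

Now let $d\mu=(1+|z|)^{-4}|dz|$ on $\partial E$. Take for $\mu'$ the Riemann sums of $\mu$ on $|z|\le s$ with mesh $1/s$. Since $|\psi|\le C(1+|z|)$ on $E$, the resulting functions $p_s/q_s$ have errors at most $C\epsilon$.

Normalize the joint coefficient vector of $(p_s,q_s)$, and pass to a subsequence converging to $(p,q)$ as $s\to\infty$. We have $q\not\equiv0$, since otherwise $|p_s/q_s|\to\infty$ uniformly on some segment of $\partial E$. Every zero of $q$ is a limit of zeros of $q_s$, so $p/q\in\mathcal R(n,k)$. If all $q_s$ have only real zeros, so does $q$. The convergence is locally uniform away from the zeros of $q$, so the error bound passes to the limit.

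**Proposition 3.** *If $S_k(\epsilon)\le n$, then some $r\in\mathcal R(n,k)$ satisfies*
$$\|\psi-r\|_{L^2(\mu)}\le C\epsilon.\tag{15}$$
*If $S_{\mathbb R}(\epsilon)\le n$, the same holds for some $r\in\mathcal R(n,n)$ with only real poles.*

### 4.2. A Necessary Condition at the Poles

Let $r$ satisfy (15). Then $r$ has no pole on $\partial E$, and $r=O(z)$ at infinity. From now on the *shifts* are the poles of $r$ in $\Omega$, with multiplicity, and $B,G$ are formed from them.

Let $h$ be analytic in $\Omega$, with $|h|\le1$, and continuous up to the boundary except possibly at $0$. When $\theta=0$ we distinguish the two sides of the slit. Put
$$H=B\,h\,(1+z^\gamma)^{-8},\qquad\text{so that}\qquad|H|\le C(1+|z|)^{-4}.$$
Since $rH$ is analytic in $\Omega$ and $O((1+|z|)^{-3})$, its integral over $\partial\Omega$ vanishes. By (15), $|\int_{\partial\Omega}\psi H\,dz|\le Ce^{-L}$. Move the contour to $\Gamma_R$, where $\int_{\Gamma_R}\rho H\,d\zeta=0$. This gives
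$$\Big|\frac1{2\pi\mathrm i}\int_{\Gamma_R}\chi H\,d\zeta-(\ell-1)!\sum_{|z_i|<R}z_iH(z_i)\Big|\le Ce^{-L}.\tag{16}$$

To isolate a pole $z_j$ with $|z_j|<L$, take an admissible $R\in[L,L+2\pi]$ and
$$h(z)=\exp\big(-2\lambda^{-1}L^{1-\gamma}z^\gamma\big)\prod_{|z_i|<R,\ i\ne j}B_{z_i}(z).$$
On $\Gamma_R$ we have $|h|\le e^{-2L}$, so (7) and (16) give $|H(z_j)|\le Ce^{-L}$. On the other hand, (5), (6), (9) and $\gamma<1$ give
$$-\log|h(z_j)|\le CL^{1-\gamma}|z_j|^\gamma+C\sum_{|z_i|<R}\Big|\frac{z_j}{z_i}\Big|^\gamma+C|z_j|\le CL^{1-\gamma}|z_j|^\gamma.$$
The factor $(1+z_j^\gamma)^{-8}$ contributes $O(\log L)$, which is absorbed in this bound. We have proved a near converse of the first condition in (14).

**Proposition 4.** *If $L$ is large and a rational function $r$ satisfies (15), then*
$$G(z_j)\ge L\big(1-C(|z_j|/L)^\gamma\big)\qquad\text{whenever }|z_j|<L.\tag{17}$$

### 4.3. Many Shifts

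Call $j\ge1$ *free* if both $z_j$ and $z_{-j}$ are at distance at least $1$ from every shift. Let $k'$ be one plus the number of distinct nonreal shifts up to conjugation. Then $k'\le\min\{k,n\}+1$, and by (5) at most $Ck'$ indices are not free. We claim that, uniformly in $r$ and in the shift $\sigma$,
$$\sum_{j\ge J,\ j\text{ free}}\frac{g(z_j,\sigma)+g(z_{-j},\sigma)}{2j}\le\Delta+o(1),\qquad J\to\infty.\tag{18}$$

Take a small $\delta>0$. The terms with $|z_{\pm j}-\sigma|\le\delta|\sigma|$ have $j\asymp|\sigma|$. There are at most $C\delta|\sigma|$ of them, and none if $\delta|\sigma|<1$. By (6) and (9) they contribute at most $C\delta\log(1/\delta)$, with $C$ independent of $\delta$.

For every other term, $g(\cdot,\sigma)$ is positive and harmonic in the disc of radius $\delta|z_j|/2$ about $z_{\pm j}$. By (5) and Harnack's inequality,
$$g(z_{\pm j},\sigma)\le(1+o(1))\,g(\pm\mathrm iy,\sigma),\qquad2\pi j\le y\le2\pi(j+1).$$
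By (11), these terms contribute at most $(1+o(1))\Delta$. Since $\delta$ is arbitrary, (18) follows.

Now fix a small $\delta$, and sum (17) at $z_j$ and $z_{-j}$ with weights $1/(2j)$ over the free indices in $k'/\delta\le j\le\delta L$. The weights total at least $\log(L/k')-C_\delta$. Each value of $G$ is at least $(1-C\delta^\gamma)L$. By (18), the sum is at most $n(\Delta+o(1))$, where $o(1)\to0$ as $\delta\to0$. So for every $\eta\in(0,1)$ there is $C_\eta$ such that
$$n\ge(1-\eta)\frac L\Delta\log\frac L{k'}-C_\eta L.\tag{19}$$
This gives both lower bounds in (3), since $k'=1$ for real shifts.

It also gives, for every $k\ge1$,
$$n\ge cL\log(2+L/k).\tag{20}$$
Indeed, if $L/k'$ exceeds a large constant, use (19) with $\eta=1/2$ and $k'\le2k$. Otherwise both $n$ and $k$ are at least $cL$, and (20) is immediate.

### 4.4. Few Shifts

Group the shifts into at most $k$ classes $\{\sigma_i,\bar\sigma_i\}$, ordered by modulus, with total multiplicities $m_i$. Put
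$$v_i=|\sigma_i|^\gamma,\qquad t_i=\log v_i,\qquad D=\gamma\log L.$$
For each $t\in[C,D-C]$, (5) and (17) provide a pole with $|\gamma\log|z_j|-t|\le1$ and $G(z_j)\ge L/2$. If also $|t-t_i|\ge2$ for all $i$, then (8) implies
$$\sum_i\omega_ie^{-|t-t_i|}\ge1,\qquad\omega_i=Cm_i/L.$$
Let $\mathcal I_i$ be the interval with centre $t_i$ and half-length $2+\log(1+\omega_i)$. The $i$-th term of the sum has integral less than $1$ outside $\mathcal I_i$. Therefore the intervals cover $[0,D]$ except for a set of measure at most $k+C$. By concavity of the logarithm,
$$\gamma\log L\le2k\log\Big(1+\frac{Cn}{kL}\Big)+5k+C.$$
For $k\le\log L$, (20) gives $n\ge ckL$, and hence $n\ge ckL^{1+\gamma/(2k)}$. Together with (20), this proves the lower bounds in (1).

It remains to find the constant in (2). Fix $k$, take $n=S_k(\epsilon)$, and put $Q=L^{\gamma/(2k)}$. Proposition 2 gives $n\le CLQ$, so each $\mathcal I_i$ has length at most $D/k+O(1)$. These intervals cover $[0,D]$ up to bounded measure. Hence there are exactly $k$ of them, each has length $D/k+O(1)$, and their overlaps and their parts outside $[0,D]$ have bounded length. Consequently
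$$m_i\asymp LQ,\qquad v_i\asymp Q^{2i-1},\qquad1\le i\le k.\tag{21}$$

At a pole where $\Re(z_j^\gamma)=d$, (8) and (21) give $G(z_j)\le(2d+o(1))m_1/v_1$. For $1\le i<k$, choose a pole with
$$|w|=|z_j|^\gamma\sim(m_iv_iv_{i+1}/m_{i+1})^{1/2}\asymp Q^{2i}.$$
Its modulus tends to infinity and is $o(L)$. By (8) and (21),
$$G(z_j)\le(2\kappa+o(1))\Big(\frac{m_iv_i}{|w|}+\frac{m_{i+1}|w|}{v_{i+1}}\Big).$$
Comparing these bounds with (17), we obtain
$$\frac{m_1}{v_1}\ge(1-o(1))\frac L{2d},\qquad m_im_{i+1}\frac{v_i}{v_{i+1}}\ge(1-o(1))\Big(\frac L{4\kappa}\Big)^2.\tag{22}$$

We need one more inequality, which comes from the factor $e^z$ in $\chi$:
$$2m_kv_k\ge(\tau-o(1))L^{1+\gamma}.\tag{23}$$
Put $a=2\sum\Re(\sigma^\gamma)$, summed over all shifts with multiplicity. By (21), $a\le(2+o(1))m_kv_k$. If (23) fails, there are fixed $0<\tau_1<\tau_2<\tau$ such that $a\le\tau_1L^{1+\gamma}$ along a sequence $L\to\infty$. We apply (16) to the two functions
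$$h_0(z)=\exp\big(-(\tau_2L^{1+\gamma}-a)z^{-\gamma}\big),\qquad h_1(z)=\frac{h_0(z)}{1+(z/L)^\gamma}.$$

Let $t_*=(\gamma\tau_2)^{1/(1+\gamma)}$. Take an admissible $R\in[\delta L,\delta L+2\pi]$, with $\delta<t_*$ fixed and so small that $|h_0|\le e^{-2L}$ for $|z|\le R$, $|\arg z|\le\alpha$. The poles and the arc are then negligible in (16). If $I_\pm(h)$ denote the integrals of $\chi H$ over the two oriented rays, we get
$$|I_+(h_0)+I_-(h_0)|\le Ce^{-L},\qquad|I_+(h_1)+I_-(h_1)|\le Ce^{-L}.\tag{24}$$

For $|z|\ge\delta L/2$ we have $\log B_\sigma=-2\Re v/w+O(|v/w|^2)$. By (21), $\log B=-az^{-\gamma}+O(L/Q)$. Near the rays, $\chi e^{-z}(1+z^\gamma)^{-8}$ has an analytic logarithm of size $O(\log|z|)$. Substituting $\zeta=Lte^{\mathrm i\alpha}$ and using $\alpha+\gamma\alpha=\pi$, we find
$$I_+(h_0)=\int_{R/L}^\infty e^{LF_L(t)}\,dt,\qquad F_L(t)\to F(t)=e^{\mathrm i\alpha}(t+\tau_2t^{-\gamma}).$$
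The functions $F_L$ are analytic and converge locally uniformly in a complex neighbourhood of $[\delta,\infty)$. By (7), $\Re F_L(t)\le-\lambda t$ on the path, which controls the tail.

On the positive axis, $\Re F$ has its only maximum at $t_*$, and
$$F'(t_*)=0,\qquad\Re F''(t_*)<0,\qquad\Re F(t_*)=-(\tau_2/\tau)^{1/(1+\gamma)}>-1.$$
By Hurwitz's theorem, $F_L$ has a critical point $t_L\to t_*$. Translate a short fixed interval centred at $t_*$ so that it is centred at $t_L$, and join its ends to the rest of the path. On the translated interval, $\Re F_L(t_L+u)\le\Re F_L(t_L)-cu^2$. Elsewhere on the path, $\Re F_L\le\Re F(t_*)-c$. Rescaling $u$ by $\sqrt L$ and using dominated convergence gives
$$I_+(h_0)\sim e^{LF_L(t_L)}\Big(\frac{2\pi}{-LF''(t_*)}\Big)^{1/2},\qquad\frac{I_+(h_1)}{I_+(h_0)}\to\beta=\frac1{1+t_*^\gamma e^{\mathrm i\gamma\alpha}}.$$

The same argument on the lower ray gives $I_-(h_1)/I_-(h_0)\to\bar\beta$. Since $\beta\ne\bar\beta$, the two inequalities (24) force $|I_+(h_0)|\le Ce^{-L}$. This contradicts $\Re F(t_*)>-1$, and (23) is proved.

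Multiply the inequalities (22) and (23). The $v_i$ cancel, leaving
$$\prod_{i=1}^km_i^2\ge(1-o(1))\Big(\frac L{4\kappa}\Big)^{2k}\frac{4\kappa^2\tau}d\,L^\gamma.$$
Since $n\ge\sum m_i\ge k(\prod m_i)^{1/k}$, this is the lower bound in (2). Combining the lower bounds with Proposition 2, we reach the main result.

**Theorem 5.** *Fix $\ell\ge1$ and $0\le\theta<\pi/2$, and let $S_k$ and $S_{\mathbb R}$ be the worst-case counts of Section 1 for matrices with $W(A)\subset E$.*

1. *Relation (1) holds for all sufficiently small $\epsilon$, uniformly in $k\ge1$.*
2. *Relation (2) holds as $\epsilon\to0$ for each fixed $k$.*
3. *The formula for $S_{\mathbb R}$ in (3) holds as $\epsilon\to0$. The formula for $S_k$ in (3) holds if also $k/\log L\to\infty$ and $k/L\to0$.*

*In each case Algorithm 1 attains the upper bound. The same relations hold if the accuracy requirement is replaced by $\|\tilde{\mathbf x}-\mathbf x\|_2\le\epsilon\|\mathbf b\|_2$.*

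## 5. Conclusions and Future Work

For a fixed order and a fixed sector, we have determined the worst-case number of calls needed to invert a matrix $\phi$-function with any budget of factorizations. With few factorizations, positive shifts in geometric progression are asymptotically optimal. With more than about $\log L$ of them, the optimal order is reached by also placing shifts at the first poles of $\psi_\ell$. Neither choice requires a bound on $\|A\|$ or a recursion in $\ell$.

The results are asymptotic, and the gap between inversion and evaluation grows slowly. We have not run numerical experiments or analysed rounding errors. Our model excludes calls to $A^*$, which is a restriction only when $\theta>0$. Open questions include the leading constant in the remaining ranges of $k$, the dependence on $\ell$ and $\theta$ when these are not fixed, and the savings available when $\|A\|$ is known to be moderate.
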